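\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\rank}{rank}
\newcommand{\coded}[1]{\widetilde{#1}}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\rmP}{\mathrm{P}}

\begin{document}

\title{A Short Proof for Universal All-to-All Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ processors, each of which holds one element of a finite field and must learn a prescribed linear combination of all $K$ elements.
The network is fully connected, every processor has $p$ ports, and coding is linear.
Wang and Raviv showed that one schedule serves all choices of the combinations, using the minimum number $L=\ceil{\log_{p+1}K}$ of rounds, with message lengths that add up over the rounds to $((p+1)^{\ceil{L/2}}+(p+1)^{\floor{L/2}}-2)/p$.

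We give a short proof of this theorem for every $K$, every $p$ and every finite field: run a standard reduce-scatter, and omit from each message the symbols that depend linearly on the ones before them.
We also show that when $K$ is a power of $p+1$, no universal linear algorithm with $L$ rounds does better, and that for every $K$, allowing one more round brings the total length below $2\sqrt K/p+L+1$.
\end{abstract}

\section{Introduction}

In coded storage and coded computation, data often originates at many nodes, and no single node is in a position to collect and encode it.
Wang and Raviv~\cite{WR24,WR22} reduce encoding in such systems to broadcast, reduce, and the following operation.

\begin{definition}\textbf{(All-to-all encode)}~\cite{WR22}
Processors $\rmP_0,\ldots,\rmP_{K-1}$ all know a matrix $\bfC\in\bbF_q^{K\times K}$, and $\rmP_i$ holds an input $x_i\in\bbF_q$.
An algorithm \emph{computes} $\bfC$ if, for all inputs, every $\rmP_j$ outputs
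\begin{equation*}
    \textstyle\coded{x}_j=\sum_{i=0}^{K-1}\bfC_{i,j}x_i.
\end{equation*}
\end{definition}

The central result of~\cite{WR24} is an algorithm that computes every matrix on one fixed schedule.
It uses as few rounds as possible, and for a fixed number of ports each processor transmits $O(\sqrt K)$ symbols.
The algorithm has a broadcast phase and a reduce phase, which are analyzed through three families of recursively defined trees, and it ends by subtracting terms that were counted twice.

This paper obtains the same cost from the reduce operations alone.
In a reduction, a late message is short because it serves few destinations.
An early message is long, but it involves few inputs, and so most of its symbols are redundant.

\subsection*{Communication model}

We use the model of~\cite{WR24}.
Any two processors can communicate, and in each round a processor sends at most $p$ messages and receives at most $p$ messages.
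An algorithm consists of a \emph{schedule} and a \emph{coding scheme}.
The schedule lists the sender and receiver of every message in round $t$, along with a length $m_t$.
Each of these messages carries $m_t$ symbols of $\bbF_q$, padded with zeros if necessary.
The coding scheme expresses every transmitted symbol, and every output, as a linear combination of the processor's input and the symbols it has already received.
Its coefficients may depend on $\bfC$, but not on the inputs.
The algorithm is \emph{universal} if it computes every $\bfC$ on the same schedule.

Let $C_1$ be the number of rounds and let $C_2=\sum_t m_t$.
With start-up time $\alpha$ and per-bit time $\beta$, the communication cost is $\alpha C_1+\beta\ceil{\log_2q}C_2$; local computation is not charged.
Throughout, $K\ge2$, $p\ge1$, processor indices are taken modulo $K$, and
\begin{equation*}
    b\triangleq p+1,\qquad L\triangleq\ceil{\log_bK}.
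\end{equation*}

\subsection*{Our Contributions}

All statements refer to the linear model above.
\begin{itemize}
    \item We give a short proof that, for all $K$, $p$ and $q$, a universal algorithm attains the cost in~\cite[Theorem~3]{WR24} (Theorem~\ref{theorem:main}).
    The algorithm follows the same rule in every round, and the proof consists of one invariant and one dimension count.
    It needs no broadcast phase, trees or correction step.
    The two lower bounds of~\cite{WR24} are proved as well (Section~\ref{section:universal}).

    \item We clarify the estimate $C_2\approx2\sqrt K/p$ of~\cite[Remark~7]{WR24}, which is a factor of $\sqrt2$ above the lower bound.
    For $K=b^L$, Theorem~\ref{theorem:main} is exactly optimal among universal algorithms with $L$ rounds (Theorem~\ref{theorem:tight}), and for odd $L$ its leading constant exceeds $2$.
    With at most $L+1$ rounds, $C_2<2\sqrt K/p+L+1$ is attained for every $K$ (Theorem~\ref{theorem:balanced}).
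    These results (Section~\ref{section:optimality}) are not needed for Theorem~\ref{theorem:main}.
\end{itemize}

\section{Related works}

The closest work is the prepare-and-shoot algorithm of Wang and Raviv~\cite{WR22,WR24}, which builds on the all-gather algorithm of Bruck \textit{et al.}~\cite{Bruck97} and improves on the one-port encoding of Jeong \textit{et al.}~\cite{Jeong18}.
Its plan of spreading inputs and then collecting partial sums is also that of parallel matrix-vector multiplication on a grid of processors~\cite{HLP95}.
The cost in Theorem~\ref{theorem:main}, and the lower bounds in Lemma~\ref{lemma:lower} with their proof ideas, are due to~\cite{WR22,WR24}; the bound on rounds goes back to~\cite{Bruck97}.

Our ingredients are known.
The routing is a circulant reduce-scatter, the reverse of the all-gather in~\cite{Bruck97}; see Tr\"aff~\cite{Traff24} for the one-port case with general strides.
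Discarding linearly dependent packets is routine in network coding~\cite{CWJ03}.
Bounding the load on a link by the smaller of its numbers of sources and destinations is the classical analysis of greedy routing on the butterfly~\cite[Sec.~3.4]{Leighton92}.

In numerical linear algebra, butterfly factorizations likewise compress each intermediate vector to the rank of a submatrix~\cite{Li15,PHY18}, and such ranks characterize the matrices that admit these factorizations~\cite{Le24}.
Theorems~\ref{theorem:main} and~\ref{theorem:tight} can be viewed as counterparts in which the submatrices may have full rank.
Our contribution is to observe that these ideas yield the exact cost in~\cite{WR24}, for any number of processors and ports.

\section{Universal all-to-all encode algorithm}\label{section:universal}

Once $\bfC$ and the coding scheme are fixed, every symbol is a linear form in $x_0,\ldots,x_{K-1}$ whose coefficients are known to all processors.
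The following observation underlies both the lower bound on $C_1$ and the algorithm.

\begin{lemma}\label{lemma:spread}
In any algorithm, the symbols held by a processor after $t$ rounds together involve at most $b^t$ inputs.
\end{lemma}
\begin{proof}
Initially they involve one input.
In each round a processor adds to its own inputs those of at most $p$ others.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}[{\cite[Lemmas~1 and~2]{WR24}}]\label{lemma:lower}
Every universal algorithm has $C_1\ge L$ and $C_2\ge(\sqrt{2K}-2)/p$.
\end{lemma}
\begin{proof}
For the all-ones matrix each output involves $K$ inputs, so $b^{C_1}\ge K$ by Lemma~\ref{lemma:spread}.

Let $n=pC_2$.
In round $t$ a processor sends at most $pm_t$ symbols, each specified by at most $1+p\sum_{s<t}m_s$ coefficients, and its output is specified by at most $1+n$ more.
Its number of coefficients is therefore at most
\begin{equation*}
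    \textstyle 1+2n+p^2\sum_{s<t}m_sm_t\le(n+2)^2/2.
\end{equation*}
Hence the schedule admits at most $q^{K(n+2)^2/2}$ coding schemes.
Each computes just one of the $q^{K^2}$ matrices, so $(n+2)^2\ge2K$.
\end{proof}

\subsection{Route-and-prune: A one-phase universal algorithm}

The algorithm runs for $T=L$ rounds with \emph{strides} $c_t=b^{L-t}$.
For later use, note that the routing requires only that the strides be positive integers with
\begin{equation}\label{eq:strides}
    c_0\ge K,\qquad c_{t-1}\le bc_t\ \ (1\le t\le T),\qquad c_T=1.
\end{equation}

\noindent\textbf{Route:}
Every $\rmP_i$ starts with $K$ packets, namely the symbol $\bfC_{i,j}x_i$ addressed to $\rmP_j$, for each $j$.
A packet located at $\rmP_k$ and addressed to $\rmP_j$ has \emph{distance} $d=(j-k)\bmod K$.
In round $t$ it moves $\floor{d/c_t}c_t$ positions forward, so that its distance becomes $d\bmod c_t$.
Packets with the same sender and receiver form one message.
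After each round, packets with the same location and address are replaced by their sum.
All movements are fixed in advance, so addresses need not be transmitted.

\begin{lemma}\label{lemma:route}
Under~\eqref{eq:strides}, the routing computes $\bfC$ using $p$ ports, and a message in round $t$ has at most $c_t$ packets.
\end{lemma}
\begin{proof}
After $t$ rounds all distances are below $c_t$.
Hence a packet that moves in round $t$ does so by $\rho c_t$ positions, where $1\le\rho<c_{t-1}/c_t\le p+1$.
Thus $\rmP_k$ sends only to $\rmP_{k+\rho c_t}$ and receives only from $\rmP_{k-\rho c_t}$, for $1\le\rho\le p$.
The packets of one message arrive with distinct distances below $c_t$, so there are at most $c_t$ of them.
Finally, the packets addressed to $\rmP_j$ sum to $\coded{x}_j$ at all times, and since $c_T=1$, they all end at $\rmP_j$.
\end{proof}

\noindent\textbf{Prune:}
The sender lists the packets of a message by address, and omits every packet that, as a linear form, lies in the span of the preceding ones.

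\begin{lemma}\label{lemma:prune}
The receiver can restore the omitted packets as linear combinations of the remaining ones.
If the message involves at most $s$ inputs, then at most $s$ packets remain.
\end{lemma}
\begin{proof}
The remaining forms are a basis of the span of the message, which has dimension at most $s$.
The coordinates of an omitted form in this basis depend only on $\bfC$, which the receiver knows.
\end{proof}

\begin{theorem}[{cf.~\cite[Theorem~3]{WR24}}]\label{theorem:main}
For every $K\ge2$, $p\ge1$ and finite field $\bbF_q$, route-and-prune is a universal algorithm with $C_1=L=\ceil{\log_{p+1}K}$ and
\begin{equation*}
    C_2=\begin{cases}
    \dfrac{(p+1)^{(L-1)/2}(p+2)-2}{p}&\text{if $L$ is odd,}\\[8pt]
    \dfrac{2(p+1)^{L/2}-2}{p}&\text{if $L$ is even.}
    \end{cases}
\end{equation*}
\end{theorem}
\begin{proof}
Each pruned message is restored on arrival, so the routing proceeds unchanged and computes $\bfC$.
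In round $t$ of the routing, a message has at most $b^{L-t}$ packets (Lemma~\ref{lemma:route}) and involves at most $b^{t-1}$ inputs (Lemma~\ref{lemma:spread}).
By Lemma~\ref{lemma:prune}, the length
\begin{equation}\label{eq:length}
    m_t=\min\{b^{t-1},b^{L-t}\}
\end{equation}
suffices.
Neither these lengths nor the senders and receivers depend on $\bfC$, so the algorithm is universal.
Summing~\eqref{eq:length} over the first $\ceil{L/2}$ and the last $\floor{L/2}$ rounds gives
\begin{equation*}
    C_2=\frac{b^{\ceil{L/2}}-1}{p}+\frac{b^{\floor{L/2}}-1}{p},
\end{equation*}
which is the stated value.
\end{proof}

For example, let $K=65$ and $p=2$.
The messages in the four rounds have at most $27,9,3,1$ packets and involve at most $1,3,9,27$ inputs.
After pruning, the lengths $1,3,3,1$ suffice, and $C_2=8$.

\begin{remark}
The restoring coefficients are found by Gaussian elimination, once per matrix and before any data arrives.
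Inputs in $\bbF_q^W$ are handled coordinate by coordinate, which keeps $C_1$ and multiplies $C_2$ by $W$.
The encoding framework and the specific algorithms of~\cite[Secs.~III, V, VI]{WR24}, which we do not revisit, call the universal algorithm as a subroutine and can call route-and-prune instead.
\end{remark}

\section{Optimality of the communication cost}\label{section:optimality}

By Lemma~\ref{lemma:lower}, the value of $C_1$ in Theorem~\ref{theorem:main} is optimal.
If $K=b^L$ with $L$ even, then $C_2=(2\sqrt K-2)/p$, which is asymptotically $\sqrt2$ times the lower bound.
We now examine this factor more closely.

\subsection{The case of \texorpdfstring{$K=b^L$}{K a power of b}}

\begin{theorem}\label{theorem:tight}
If $K=b^L$, then every universal algorithm with $C_1=L$ has $m_t\ge\min\{b^{t-1},b^{L-t}\}$ in every round $t$.
Hence Theorem~\ref{theorem:main} gives the least $C_2$ among these algorithms.
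\end{theorem}
\begin{proof}
A \emph{path} starts at a processor and, in each of the $L$ rounds, either waits or follows a message sent from its current position.
An input can affect an output only along a path.
Since the all-ones matrix is computable, every ordered pair of processors is joined by a path.
At most $b^L=K$ paths start at any processor, so each pair is joined by exactly one.
Moreover, every processor sends $p$ messages in every round, since otherwise fewer than $b^L$ paths would start there.
As no processor receives more than $p$, each receives exactly $p$.

Fix a message $e$ in round $t$.
A path through $e$ consists of any one of $b^{t-1}$ beginnings, followed by $e$, followed by any one of $b^{L-t}$ endings.
By uniqueness of paths, the beginnings start at distinct processors, forming a set $I$, and the endings stop at distinct processors, forming a set $J$.
For the same reason, every path from $I$ to $J$ uses $e$.

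Choose $\bfC$ so that the submatrix $\bfC_{I,J}$ has full rank, and set all inputs outside $I$ to zero.
Whenever the content of $e$ is zero, nonzero symbols spread only along paths from $I$ that avoid $e$, so all outputs in $J$ are zero.
Thus the kernel of the linear map from $(x_i)_{i\in I}$ to the content of $e$ lies in the left kernel of $\bfC_{I,J}$, and
\begin{equation*}
    m_t\ge\rank\bfC_{I,J}=\min\{b^{t-1},b^{L-t}\}.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
For $K=b^L$ with $L$ odd, the optimum in $L$ rounds is therefore
\begin{equation*}
    C_2=\frac{p+2}{\sqrt{p+1}}\cdot\frac{\sqrt K}{p}-\frac2p,
\end{equation*}
and $(p+2)/\sqrt{p+1}>2$.
So no universal algorithm with $L$ rounds meets the estimate $C_2\approx2\sqrt K/p$ of~\cite[Remark~7]{WR24} asymptotically for all $K$.
\end{remark}

\subsection{The case of general \texorpdfstring{$K$}{K}}

Changing the strides recovers the constant $2$ for every $K$, at the price of one more round when $L$ is odd.

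\begin{theorem}\label{theorem:balanced}
For every $K\ge2$, $p\ge1$ and finite field $\bbF_q$, there is a universal algorithm with
\begin{equation*}
    C_1=2\ceil{L/2}\quad\text{and}\quad C_2<\frac{2\sqrt K}{p}+L+1.
\end{equation*}
For fixed $p$ and $K\to\infty$, this $C_2$ is within a factor of $\sqrt2+o(1)$ of the least possible for a universal algorithm.
\end{theorem}
\begin{proof}
Let $h=\ceil{L/2}$ and $r=\ceil{\sqrt K}$, so that $r\le b^h$.
Run route-and-prune for $T=2h$ rounds with $c_t=\ceil{rb^{h-t}}$.
These strides satisfy~\eqref{eq:strides}, since $c_0\ge r^2\ge K$, $c_T=\ceil{r/b^h}=1$, and $\ceil{by}\le b\ceil{y}$ for all $y$.

For $t>h$, a message has at most $c_t=\ceil{\sqrt K/b^{t-h}}$ packets by Lemma~\ref{lemma:route}.
For $t\le h$, all earlier strides are multiples of $c_{t-1}=rb^{h-t+1}$.
Hence, before round $t$, each term $\bfC_{i,j}x_i$ has advanced by a multiple of $c_{t-1}$ that is less than $K$.
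The packets at any one processor therefore involve at most $\ceil{K/c_{t-1}}\le\ceil{\sqrt K/b^{h-t+1}}$ inputs.
By Lemma~\ref{lemma:prune} we may take these bounds as the lengths $m_t$, and then
\begin{equation*}
    C_2=2\sum_{s=1}^h\ceil{\sqrt K/b^s}<\frac{2\sqrt K}{p}+2h,
\end{equation*}
where $2h\le L+1$.
The last claim follows from Lemma~\ref{lemma:lower}.
\end{proof}

\section{Discussion and Future Work}

The cost found by Wang and Raviv is attained by a reduce-scatter with its linear redundancy removed, and for $K=b^L$ no universal linear algorithm with $L$ rounds improves on it.
Two questions are not settled here.
The first is the least $C_2$ in $L$ rounds when $K$ is not a power of $b$.
The second is the leading constant of $C_2$ when the number of rounds is unrestricted; for fixed $p$, Lemma~\ref{lemma:lower} and Theorem~\ref{theorem:balanced} place it between $\sqrt2$ and $2$, in units of $\sqrt K/p$.

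\end{document}
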